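# Accelerating the Primal Dual Fixed Point Method with log log k Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal dual fixed point method (PDFP) reduces its fixed point residual at the rate $O(k^{-1/2})$. The known accelerations to $O(1/k)$ for general problems modify every iteration. We show that almost no iteration needs to be modified. For every convex composite problem with a saddle point, under the usual step size conditions, a prescribed budget of $k$ plain PDFP steps with at most $m$ restarts from averages of consecutive iterates gives the residual $O(k^{-1+2^{-(m+1)}})$. The constant does not depend on $m$, so $\lfloor\log_2\log_2k\rfloor$ restarts give $O(1/k)$. For each fixed $m$, the exponent is optimal among methods that must work for every firmly nonexpansive map given as a black box. This holds even if restarts go to arbitrary points and the other steps use bounded adaptive relaxation and inertia bounded away from one. In that model, $(1+o(1))\log_2\log_2k$ restarts are necessary and sufficient for the order $1/k$.

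## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ f(x)+g(Bx),\tag{1.1}$$

where $f$ is convex with $\frac1\beta$-Lipschitz gradient, $g:\mathbb R^l\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous, and $B$ is linear. Total variation reconstruction and the generalized lasso are typical cases. We assume that $f(x)+\langle Bx,p\rangle-g^*(p)$ has a nonempty set $\Omega^*$ of saddle points.

PDFP [7], introduced for quadratic $f$ in [19], solves (1.1) by iterating the following map.

> **One PDFP step:** $T(x,p)=(x^+,p^+)$, where
> $$\begin{aligned}y&=x-\gamma\nabla f(x)-\gamma B^Tp,\\ p^+&=\operatorname{Prox}_{\frac\lambda\gamma g^*}\big(p+\tfrac\lambda\gamma By\big),\\ x^+&=x-\gamma\nabla f(x)-\gamma B^Tp^+.\end{aligned}$$

Throughout, $0<\gamma<2\beta$ and $0<\lambda<1/\|B\|^2$. The residual $Ru=u-Tu$ is computable and bounds the violation of the optimality conditions. After $k$ steps its norm is $O(k^{-1/2})$, and this exponent is sharp for iterations of averaged maps [11].

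Zhu and Zhang [25] proposed two ways to speed up PDFP: an inertial step as in [18], and a correction step as in [13]. They proved convergence of both and observed a trade-off. Correcting every step saved the most iterations, but its cost made it slower than inertia in computing time. This suggests asking how often PDFP has to be corrected in order to become faster.

**Earlier work.** The residual can be reduced to $O(1/k)$ by Halpern's anchoring [17, 23] or by momentum with a correction term [3, 16]. This order is optimal for black-box methods [21], and the exactly optimal fixed-step methods are characterized in [24]. These schemes alter the iteration at every step. So does the episodic scheme of [8], although its anchoring weight changes rarely. Stationary gradient schemes for monotone games cannot beat $k^{-1/2}$ [12]. Nesterov-type versions of PDFP reach $O(1/k^2)$ when the dual problem is strongly convex [10], which we do not assume.

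Averaging is a much older remedy. If $T$ is affine, one average of the orbit has residual $O(1/k)$; see [15] for sharp results on polynomial methods. For nonlinear $T$, the average has an $O(1/k)$ error in the weaker sense of enlargements [20], which gives only $O(k^{-1/2})$ for the residual. Restarting from averages is optimal for linear programs, where it relies on sharpness [1]. To our knowledge, no residual rate better than $k^{-1/2}$ by a power of $k$ was known for general problems with a bounded number of modified steps.

**Results.** Let $D$ be the distance from the starting point to $\Omega^*$. Theorem 3.1 shows that $k$ PDFP steps with at most $m$ restarts give

$$\|Ru\|\le C\,D\,k^{-1+2^{-(m+1)}},\tag{1.2}$$

where $k$ is fixed in advance and $C$ depends only on $\gamma/\beta$. Each restart halves the gap to the optimal exponent.

| restarts | 0 | 1 | 2 | 3 | $\lfloor\log_2\log_2k\rfloor$ |
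|---|---|---|---|---|---|
| residual | $k^{-1/2}$ | $k^{-3/4}$ | $k^{-7/8}$ | $k^{-15/16}$ | $k^{-1}$ |

Theorem 3.2 gives a matching lower bound for each fixed $m$ and large $k$. It covers randomized methods with $m$ arbitrary jumps whose other steps use bounded relaxation and inertia bounded away from one. It is a black-box bound: the hard maps are firmly nonexpansive, but we do not claim that they arise from (1.1).

The upper bound uses two known ideas. One is that distances along an orbit decrease under time shifts, as in nonlinear ergodic theory [2, 4]. The other is the Brøndsted–Rockafellar property of enlargements [5]. The new point is that together they square a suitable error ratio at each restart. Similar doubly exponential schedules occur for batched bandits [22]. The lower bound hides information behind locally constant nonlinearities, as do [6, 14], but releases it once per restart instead of once per evaluation.

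Section 2 gives the algorithm and the class of competing methods. Section 3 proves the two theorems, with the lemmas proved in the Appendix. Section 4 discusses two examples.

## 2 Algorithms

**Definition 2.1.** Let $M=I-\lambda BB^T$ and $c=1-\frac{\gamma}{2\beta}$. For $u=(x,p)$ set

$$\|u\|^2=\|x\|_2^2+\frac{\gamma^2}{\lambda}\langle p,Mp\rangle .$$

The next lemma is standard; see for example [9].

**Lemma 2.1.** *The fixed points of $T$ are the points of $\Omega^*$. For all $u,v$,*

$$\|Tu-Tv\|^2\le\|u-v\|^2-c\,\|Ru-Rv\|^2.\tag{2.1}$$

*Moreover, $(x^+,p^+)=Tu$ satisfies*

$$\gamma^2\|\nabla f(x^+)+B^Tp^+\|_2^2+\lambda\operatorname{dist}^2\big(Bx^+,\partial g^*(p^+)\big)\le\|Ru\|^2.\tag{2.2}$$

A map on a real Hilbert space that satisfies (2.1) with $c=1$ is *firmly nonexpansive*. Equivalently, $2T-I$ is nonexpansive.

**Definition 2.2.** Let $u_t=T^tu_0$. The *window* of width $w$ starting at $s$ consists of $u_s,\dots,u_{s+w-1}$. Its *mean* and *defect* are

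$$\bar u=\frac1w\sum_{t=s}^{s+w-1}u_t,\qquad \Delta=\frac{\|u_s-\bar u\|^2-\|u_{s+w}-\bar u\|^2}{w}+\frac{\|u_s-u_{s+w}\|^2}{w^2}.$$

The defect is the variance that the window loses when $T$ is applied to it; see (A.2). A small defect means that $T$ is nearly an isometry on the window.

> **Algorithm 1: Restarted PDFP (rPDFP)**
>
> **Step 1:** Choose $u$ and integers $k\ge1$, $m\ge0$. Set
> $$\sigma=k^{2^{-(m+1)}},\qquad \ell_j=\frac{k}{1200\cdot8^j\,\sigma^{2^j}}.$$
>
> **Step 2:** For $j=0,\dots,m-1$, as long as $\ell_j>1$, set $w_j=\lceil\ell_j\rceil$ and $n_j=\lceil256\cdot4^j\sigma^{2^j}\rceil$, and perform stage $j$:
>
> - *Prediction:* run $n_jw_j$ PDFP steps from $u$.
> - *Correction:* among the windows of width $w_j$ starting at $0,w_j,\dots,(n_j-1)w_j$, take one with the smallest defect. Replace $u$ by its mean.
>
> **Step 3:** Run PDFP from $u$ until $k$ steps have been made in total. Return the last iterate $u_{\rm out}$.

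Stage $j$ takes at most $257\cdot4^j\sigma^{2^j}\cdot2\ell_j=\frac{514}{1200}2^{-j}k$ steps. Hence at least $k/7$ steps remain for Step 3. The algorithm stores a fixed number of vectors and computes three norms per window.

We compare rPDFP with the following class.

**Definition 2.3.** Fix $\bar\alpha\ge1$ and $0\le\bar\theta<1$. A *$(k,m)$-method* starts at $z_0=u_0=0$ and returns $z_k$. At step $t=0,\dots,k-1$ it evaluates $Tz_t$ and makes one of two moves.

- An *ordinary step* has real coefficients $|\alpha_t|\le\bar\alpha$ and $|\theta_t|\le\bar\theta$, and sets
$$u_{t+1}=z_t-\alpha_tRz_t,\qquad z_{t+1}=u_{t+1}+\theta_t(u_{t+1}-u_t).\tag{2.3}$$
- A *restart* sets $u_{t+1}=z_{t+1}$ equal to an arbitrary point.

At most $m$ moves are restarts. All choices may depend on the values of $T$ seen so far and on a random seed. The method has no other access to $T$.

**Remark 2.1.** Up to translation, rPDFP is a $(k,m)$-method. The inertial PDFP of [25], started with zero momentum, is (2.3) with $\alpha_t=1$. Indeed, the argument of the proximal map in $T$ equals $\frac\lambda\gamma B(x-\gamma\nabla f(x))+Mp$, which accounts for the matrix $M$ in their dual extrapolation. Corrections along the residual with a bounded adaptive step length are also ordinary steps. The prediction-correction scheme of [25] preconditions the residual using $M$ and $\nabla f$, so it is not a black-box method.

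## 3 Convergence analysis

### 3.1 The rate of rPDFP

**Theorem 3.1.** *Let $T$ be the PDFP map, or any map on a real Hilbert space that has a fixed point and satisfies (2.1) with $0<c\le1$. Let $D$ be the distance from the starting point to the fixed point set. For all $k\ge1$ and $m\ge0$, Algorithm 1 gives*

$$\|Ru_{\rm out}\|\le\frac{10^4}{\sqrt c}\,D\,k^{-1+2^{-(m+1)}}.$$

*In particular, for $k\ge2$ and $m=\lfloor\log_2\log_2k\rfloor$, we have $\|Ru_{\rm out}\|\le2\cdot10^4D/(\sqrt c\,k)$.*

A restart may increase the residual. We therefore track the distance to a point with small residual.

**Definition 3.1.** A point $u$ is *$(\rho,\delta)$-close* if there is a point $a$ with $\|Ra\|\le\rho$ and $\|u-a\|\le\delta$.

**Lemma 3.1.** *If $u$ is $(\rho,\delta)$-close and $K\ge1$, then*

$$\|R(T^Ku)\|\le\rho+\min\Big\{2\delta,\ \frac{\delta}{\sqrt{cK}}\Big\}.$$

**Lemma 3.2.** *Suppose that $u_0$ is $(\rho,\delta)$-close. Then $\|u_s-u_{s+w}\|/w\le\rho+2\delta/w$ for all $s\ge0$ and $w\ge1$. The defects of any family of disjoint windows of width $w$ are nonnegative and sum to at most*

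$$(w-1)\,(\rho+2\delta/w)^2.$$

**Lemma 3.3.** *Consider a window of width $w$ starting at $s$, with defect $\Delta$. For every $\eta>0$, its mean is $\big(\|u_s-u_{s+w}\|/w+\eta,\ \Delta/(2\eta)\big)$-close.*

These lemmas explain the schedule. Ignore constants and take $w\approx\delta/\rho$. A run of $k$ steps contains $k/w$ windows, so one of them has defect at most about $\delta^2/k$. Restarting from its mean keeps $\rho$ at the same order and replaces $\delta$ by $\delta^2/(k\rho)$. Thus the ratio $\delta/(k\rho)$ is squared.

*Proof of Theorem 3.1.* We may assume $D>0$. Put

$$\eta=\frac{2D}{\ell_0}=\frac{2400\,\sigma D}{k},\qquad\eta_j=2^{-j}\eta,\qquad\rho_j=4\eta-4\eta_j,\qquad\delta_j=\frac{\ell_j\eta_j}{2}.$$

STEP I: We show that after $j$ stages the current point is $(\rho_j,\delta_j)$-close. This holds for $j=0$, since $\rho_0=0$ and $\delta_0=D$.

Suppose that it holds for $j$ and that stage $j$ is performed. Since $w_j\ge\ell_j$,

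$$\rho_j+2\delta_j/w_j\le\rho_j+\eta_j\le4\eta .$$

Also $w_j-1\le\ell_j$ and $\ell_{j+1}=\ell_j/(8\sigma^{2^j})$. By Lemma 3.2, the selected window has defect

$$\Delta\le\frac{16\eta^2\ell_j}{n_j}\le\frac{\eta_j^2\,\ell_j}{16\,\sigma^{2^j}}=\frac{\eta_j^2\,\ell_{j+1}}2 .$$

Apply Lemma 3.3 with $\eta_j$. The mean of this window is $(\rho_j+2\eta_j,\ \eta_j\ell_{j+1}/4)$-close, and this pair equals $(\rho_{j+1},\delta_{j+1})$.

STEP II: Suppose that the loop ends early because $\ell_j\le1$. Lemma 3.1 gives

$$\|Ru_{\rm out}\|\le\rho_j+2\delta_j\le\rho_j+\eta_j\le4\eta .$$

Otherwise all $m$ stages are performed. Since $\sigma^{2^m}=\sqrt k$, we have $\ell_m\le\sqrt k/1200$ and hence $\delta_m\le\sigma D/\sqrt k$. Step 3 has at least $k/7$ iterations, so Lemma 3.1 gives

$$\|Ru_{\rm out}\|\le4\eta+\frac{\sqrt7\,\sigma D}{\sqrt c\,k}.$$

As $4\eta=9600\,\sigma D/k$, the bound follows in both cases. Finally, $\sigma\le2$ when $m=\lfloor\log_2\log_2k\rfloor$. $\square$

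### 3.2 The lower bound

**Theorem 3.2.** *There is $c_*>0$, depending only on $\bar\alpha$ and $\bar\theta$, with the following property. Suppose that*

$$c_*(m+1)^{-7}\,k^{2^{-(m+1)}}\ge1.\tag{3.1}$$

*For every $(k,m)$-method on $\ell^2$, possibly randomized, there is a firmly nonexpansive map $T$ with a fixed point of norm at most $2$ such that*

$$\mathbb E\,\|Rz_k\|\ \ge\ c_*(m+1)^{-7}\,k^{-1+2^{-(m+1)}}.\tag{3.2}$$

*For deterministic methods, the same holds on $\mathbb R^n$ whenever $n\ge2k+3$.*

Condition (3.1) says only that the right side of (3.2) is at least $1/k$. For fixed $m$ it holds for all large $k$.

We first record that ordinary steps hardly change the amplitude of a slow oscillation.

**Lemma 3.4.** *There are $C_0,\mu_0>0$, depending only on $\bar\alpha$ and $\bar\theta$, with the following property. Let $0<\mu\le\mu_0$, and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le2\sqrt\mu$ and $|\operatorname{Re}\zeta|\le2\mu$. Define $U_0=Z_0=1$ and*

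$$U_{t+1}=(1-\alpha_t\zeta)Z_t,\qquad Z_{t+1}=U_{t+1}+\theta_t(U_{t+1}-U_t),$$

*with real $|\alpha_t|\le\bar\alpha$ and $|\theta_t|\le\bar\theta$. Then $\big|\log|Z_t|\big|\le C_0t\mu$ for all $t$.*

The hard map has $m+1$ blocks. Block $j$ is forced only when all earlier blocks are nearly solved. The forcing creates an error that ordinary steps cannot remove, so each block costs another restart.

*Proof of Theorem 3.2.* Write $\sigma=k^{2^{-(m+1)}}$. The constants $c_0,c_1,c_2>0$ below depend only on $\bar\alpha$ and $\bar\theta$.

STEP I: Parameters. Set

$$\Lambda=1+\frac1{m+1},\qquad\tau_j=\frac{\Lambda^{-2j}}{8(m+1)},\qquad\mu=\frac{c_0}{(m+1)k},\qquad q=1-\mu,$$

where $c_0=\min\{\mu_0,\frac1{16},\frac1{4C_0}\}$. Then

$$\tau_m\ge\frac1{60(m+1)},\qquad C_0k\mu\le\tfrac12\log\Lambda.\tag{3.3}$$

For $0\le j\le m$ define

$$\nu=\frac{\tau_m^2\,\mu}{36(m+1)^3},\qquad\omega_j=\nu\Big(\frac{\sqrt\mu}{\nu}\Big)^{2^{j-m}},\qquad r_j=\frac{\omega_0}{\omega_j}.$$

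The frequencies $\omega_j$ increase to $\omega_m=\sqrt\mu$ and satisfy $\omega_{j-1}^2=\nu\omega_j$. The radii $r_j$ decrease from $r_0=1$. Since $\sqrt\mu/\nu\ge\mu^{-1/2}\ge\sqrt k$,

$$\omega_0\ge\nu\sigma\ge c_1(m+1)^{-6}\sigma/k.\tag{3.4}$$

We will take $c_*\le c_1$. Then (3.1) gives $\omega_0\ge1/k\ge\mu$. For $1\le j\le m$ put

$$b_j=6\sqrt\nu\,r_{j-1}=6\sqrt{\omega_j}\,r_j .$$

Let $I_j=\{\varphi:\omega_j\le|\varphi|\le2\omega_j\}$ and $\zeta(\varphi)=\frac12(1-qe^{i\varphi})$. We have $|\sin\varphi|\le|1-qe^{i\varphi}|\le\mu+|\varphi|$ and $\mu\le\omega_j\le\sqrt\mu\le\frac14$. Therefore

$$\frac{\omega_j}4\le|\zeta(\varphi)|\le\frac{3\omega_j}2,\qquad0\le\operatorname{Re}\zeta(\varphi)\le2\mu\qquad(\varphi\in I_j).\tag{3.5}$$

STEP II: The map. Work in the real Hilbert space $\mathcal H=\mathbb C\oplus(\ell^2)^m$, with points $u=(u^{(0)},\dots,u^{(m)})$. It is isometric to $\ell^2$ if $m\ge1$. If $m=0$, add a summand $\ell^2$ on which the map $N$ below is zero.

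On $\ell^2$, let $S$ be the right shift, $e=(1,0,0,\dots)$ and $h=(1,q,q^2,\dots)$. Then $S$ is an isometry whose range is orthogonal to $e$. Also $h=qSh+e$ and $\|h\|^2\le1/\mu$.

For $j\ge1$ define the seminorm

$$|v|_j^2=\frac1{2\pi}\int_{I_j}|\hat v(\varphi)|^2\,d\varphi\le\|v\|^2,\qquad\hat v(\varphi)=\sum_{s\ge0}v_se^{is\varphi}.$$

Let $|\cdot|_0$ be the modulus on $\mathbb C$. Since $\hat h=1/(2\zeta)$, (3.5) gives $|h|_j^2\ge1/(9\pi\omega_j)$. Hence

$$b_j|h|_j\ge r_j.\tag{3.6}$$

Given $\xi=(\xi_0,\dots,\xi_m)\in[-1,1]^{m+1}$, let

$$u^*=(\xi_0,\ \xi_1b_1h,\ \dots,\ \xi_mb_mh),\qquad\chi_j(u)=\frac{|(u-u^*)^{(j)}|_j}{r_j},\qquad\Gamma_j=\max_{i\le j}\chi_i .$$

Define gates by $\psi_0=1$ and

$$\psi_{j+1}(u)=\min\Big\{1,\ \max\Big\{0,\ \frac{\Lambda\tau_j-\Gamma_j(u)}{(\Lambda-1)\tau_j}\Big\}\Big\}\qquad(0\le j<m).$$

Thus $\psi_{j+1}=1$ where $\Gamma_j\le\tau_j$, and $\psi_{j+1}=0$ where $\Gamma_j\ge\Lambda\tau_j$. Let $T=\frac12(I+N)$, where

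$$(Nu)^{(0)}=\xi_0+qe^{i\omega_0}(u^{(0)}-\xi_0),\qquad(Nu)^{(j)}=qSu^{(j)}+\xi_jb_j\psi_j(u)\,e\quad(j\ge1).$$

The function $\Gamma_{j-1}$ is $1/r_{j-1}$-Lipschitz. So $b_j\psi_j$ has Lipschitz constant at most $6\sqrt\nu\,(m+1)/\tau_m=\sqrt{\mu/(m+1)}$. Since $e$ is orthogonal to the range of $S$,

$$\|Nu-Nv\|^2=q^2\|u-v\|^2+\sum_{j=1}^m\xi_j^2b_j^2\big(\psi_j(u)-\psi_j(v)\big)^2\le(q^2+\mu)\|u-v\|^2 .$$

As $q^2+\mu\le1$, the map $T$ is firmly nonexpansive. All gates equal one at $u^*$, so $Tu^*=u^*$. Moreover, $\|u^*\|^2\le1+36m\nu/\mu\le2$.

STEP III: Behavior between restarts. The restarts divide $z_0,\dots,z_k$ into at most $m+1$ *phases*, numbered from $0$. Each phase begins at an index with $u_t=z_t$.

Where $\psi_j(u)=1$, the component $(Ru)^{(j)}$ is obtained from $(u-u^*)^{(j)}$ by the Fourier multiplier $\zeta(\varphi)$. For $j=0$ the multiplier is the number $\zeta(\omega_0)$.

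Suppose that $\psi_j=1$ at every point of a phase. After $t$ steps of that phase, the error in block $j$ has been multiplied at each frequency by the number $Z_t$ of Lemma 3.4. This holds for the coefficients actually used, however they were chosen. By (3.3) and (3.5), the values of $\chi_j$ at any two points of the phase differ by a factor of at most $\Lambda$.

We deduce the following statement.

> $(\ast)$ If $\Gamma_j<\Lambda\tau_j$ at one point of a phase, then $\Gamma_j<\Lambda^2\tau_j$ at every point of that phase.

Indeed, suppose that $\psi_0,\dots,\psi_i$ equal one throughout the phase for some $i\le j$. This is true for $i=0$. The preceding paragraph gives $\Gamma_i<\Lambda^2\tau_j$ throughout the phase. If $i<j$, then $\Lambda^2\tau_j\le\tau_i$, so $\psi_{i+1}=1$ throughout as well. Induction up to $i=j$ proves $(\ast)$.

STEP IV: One block per restart. Fix the seed of the method, and draw $\xi_0,\dots,\xi_m$ independently and uniformly from $[-1,1]$.

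For $1\le j\le m$, let $T_j$ be the map obtained by replacing $\psi_j,\dots,\psi_m$ with zero. It depends only on $\xi_0,\dots,\xi_{j-1}$. Let $y_j$ be the first point of phase $j$ when the method runs on $T_j$, or $0$ if there is no such phase. Put $y_0=0$. Then $y_j$ does not depend on $\xi_j,\dots,\xi_m$.

For fixed $y_j$, the values of $\xi_j$ with $\chi_j(y_j)<\Lambda^2\tau_j$ form an interval of length at most $2\Lambda^2\tau_j\le1/(m+1)$. This follows from (3.6) for $j\ge1$ and from $r_0=1$ for $j=0$. So, with probability at least $1/2$,

$$\chi_j(y_j)\ge\Lambda^2\tau_j\qquad\text{for all }0\le j\le m.\tag{3.7}$$

Assume (3.7) and consider the run on $T$. We claim that $\Gamma_j\ge\Lambda\tau_j$ throughout phase $j$.

Suppose that the claim holds for all earlier phases. The functions $\Gamma_i$ increase with $i$ and the thresholds $\tau_i$ decrease. Hence $\psi_j,\dots,\psi_m$ vanish at all points of those phases, and $T$ agrees with $T_j$ there. So phase $j$, if it exists, begins at $y_j$; for $j=0$ this is immediate. By (3.7) and $(\ast)$, no point of the phase has $\Gamma_j<\Lambda\tau_j$. This proves the claim.

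In particular, $\Gamma_m(z_k)>\tau_m$. Let $j$ be the first index with $\chi_j(z_k)>\tau_m$. Then $\psi_j(z_k)=1$. By (3.3)–(3.5),

$$\|Rz_k\|\ge|(Rz_k)^{(j)}|_j\ge\frac{\omega_j}4\,r_j\tau_m=\frac{\omega_0\tau_m}4\ge c_2(m+1)^{-7}\frac\sigma k.\tag{3.8}$$

Averaging over the seed and over $\xi$ shows that some fixed $\xi$ satisfies (3.2), with $c_*=\min\{c_1,c_2/2\}$.

STEP V: Finite dimension. Take a deterministic method on $\mathbb R^n$. We run it against $T$ through a linear isometry $Q$ from a growing subspace of $\mathbb R^n$ into $\mathcal H$. At a query $z$, extend $Q$ by a fixed rule so that $z$ lies in its domain and $T(Qz)$ lies in its range. Answer with $Q^{-1}T(Qz)$.

The points $Qz_t$ are produced by a deterministic $(k,m)$-method on $\mathcal H$. Choose $\xi_0,\xi_1,\dots$ successively so that (3.7) holds for this method. Treat $z_k$ as one more query, and extend $Q$ so that $u^*$ lies in its range. At most $2k+3$ dimensions have been used.

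The map $Q^{-1}NQ$ is nonexpansive on $\{z_0,\dots,z_k,Q^{-1}u^*\}$. By Kirszbraun's theorem it extends to a nonexpansive map $\tilde N$ on $\mathbb R^n$. On $\frac12(I+\tilde N)$ the method makes the same run, and (3.8) holds. $\square$

**Corollary 3.1.** *Fix $\bar\alpha$ and $\bar\theta$. Suppose that $(k,m_k)$-methods achieve $\mathbb E\|Rz_k\|\le C/k$ on every firmly nonexpansive map of $\ell^2$ with a fixed point of norm at most $2$, with $C$ independent of $k$. Then $m_k\ge(1-o(1))\log_2\log_2k$. Conversely, $m_k=\lfloor\log_2\log_2k\rfloor$ suffices for such a bound.*

*Proof.* Whether or not (3.1) holds, we get $k^{2^{-(m_k+1)}}\le C'(m_k+1)^7$ with $C'=\max\{1,C\}/c_*$. Taking logarithms twice gives the first statement. The second is Theorem 3.1. $\square$

## 4 Examples

### 4.1 Quadratic problems with linear constraints

If $f$ is quadratic and $g$ is the indicator of a point, then $T$ is affine. The mean of $u_0,\dots,u_{k-1}$ has residual $(u_0-u_k)/k$, of norm at most $2D/k$. Thus one restart gives $O(1/k)$ on every affine nonexpansive map with a fixed point. The hierarchy $3/4,\,7/8,\dots$ is a nonlinear effect that no spectral argument can detect.

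### 4.2 Total variation reconstruction

Let $f(x)=\frac12\|Ax-b\|_2^2$, let $B$ be a discrete gradient, and let $g$ be the norm defining isotropic or anisotropic total variation. Let $L_g$ be the Lipschitz constant of $g$, and write $F=f+g\circ B$.

For $(x^+,p^+)=Tu_{\rm out}$, let $s$ be the point of $\partial g^*(p^+)$ nearest to $Bx^+$. Let $(x^*,p^*)$ be the saddle point nearest to the starting point. Convexity gives

$$F(x^+)-F(x^*)\le\langle\nabla f(x^+)+B^Tp^+,x^+-x^*\rangle+g(Bx^+)-g(s)-\langle p^+,Bx^+-s\rangle .$$

PDFP steps and averages stay within distance $D$ of $(x^*,p^*)$. Hence (2.2) yields

$$F(x^+)-F(x^*)\le\Big(\frac D\gamma+\frac{2L_g}{\sqrt\lambda}\Big)\|Ru_{\rm out}\| .$$

So the rate (1.2) holds for both the objective and the optimality conditions, at the output of a PDFP step.

With a single restart, no window selection is needed. For any problem (1.1), run $K$ steps, take the mean of $u_0,\dots,u_{K-1}$, and run $K$ more steps. Lemma 3.2 gives $\Delta\le4D^2/K$. Lemmas 3.3 and 3.1 with $\eta=\sqrt2\,Dc^{-1/4}K^{-3/4}$ then bound the final residual by

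$$\frac{2D}K+\frac{3D}{c^{1/4}K^{3/4}}.$$

## 5 Conclusions

PDFP reaches the residual order $1/k$ with only about $\log_2\log_2k$ modified steps. In the black-box model of Definition 2.3, the optimal exponent with a fixed number $m$ of restarts is exactly $1-2^{-(m+1)}$.

The constant in Theorem 3.1 has not been optimized and is far larger than that of Halpern's iteration, so we make no claim about practical speed. It remains open whether the structure of (1.1) allows fewer restarts than general firmly nonexpansive maps do.

## Appendix

*Proof of Lemma 2.1.* Since $y=x^++\gamma B^T(p^+-p)$, the PDFP step is equivalent to

$$x-x^+=\gamma\big(\nabla f(x)+B^Tp^+\big),\qquad Bx^++\frac\gamma\lambda M(p-p^+)\in\partial g^*(p^+).\tag{A.1}$$

This identifies the fixed points with $\Omega^*$.

Let $[\,\cdot\,]$ denote the difference of a quantity at two inputs. By (A.1), monotonicity of $\partial g^*$ and $\beta$-cocoercivity of $\nabla f$,

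$$\langle[Ru],[Tu]\rangle\ge\gamma\langle[\nabla f(x)],[x^+]\rangle\ge\gamma\beta\|[\nabla f(x)]\|_2^2-\gamma\|[\nabla f(x)]\|_2\|[Ru]\|\ge-\frac\gamma{4\beta}\|[Ru]\|^2 .$$

Expanding $\|[u]\|^2=\|[Tu]+[Ru]\|^2$ gives (2.1).

The map $I-\gamma\nabla f$ is nonexpansive, so (A.1) gives $\gamma\|\nabla f(x^+)+B^Tp^+\|_2\le\|x-x^+\|_2$. Since $M^2\preceq M$, it also gives

$$\lambda\operatorname{dist}^2\big(Bx^+,\partial g^*(p^+)\big)\le\frac{\gamma^2}\lambda\langle p-p^+,M(p-p^+)\rangle .$$

These two estimates prove (2.2). $\square$

*Proof of Lemma 3.1.* Let $a$ be as in Definition 3.1. Residual norms do not increase along an orbit, and $R$ is $2$-Lipschitz. This gives the bound $\rho+2\delta$.

Summing (2.1) along the orbits of $u$ and $a$ gives

$$c\sum_{t=0}^{K-1}\|R(T^tu)-R(T^ta)\|^2\le\delta^2 .$$

So some $t<K$ has $\|R(T^tu)\|\le\rho+\delta/\sqrt{cK}$. The same bound then holds at $t=K$. $\square$

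*Proof of Lemma 3.2.* For $L\ge1$, nonexpansiveness gives

$$\|u_s-u_{s+L}\|\le\|u_0-u_L\|\le\|u_0-a\|+\|a-T^La\|+\|T^La-u_L\|\le2\delta+L\rho .$$

Taking $L=w$ proves the first claim.

Let $V_s=\frac1w\sum_{t=s}^{s+w-1}\|u_t-\bar u\|^2$ be the variance of the window starting at $s$. The window starting at $s+1$ has mean $\bar u-(u_s-u_{s+w})/w$. Therefore

$$V_{s+1}=\frac1w\sum_{t=s+1}^{s+w}\|u_t-\bar u\|^2-\frac{\|u_s-u_{s+w}\|^2}{w^2},\qquad\text{so}\qquad\Delta=V_s-V_{s+1}.\tag{A.2}$$

Writing the variances through pairwise distances gives

$$\Delta=\frac1{w^2}\sum_{s\le t<t'<s+w}\big(\|u_t-u_{t'}\|^2-\|u_{t+1}-u_{t'+1}\|^2\big).$$

Every term is nonnegative, and disjoint windows use different pairs $(t,t')$. For a fixed lag $L=t'-t$, the sum over all $t\ge0$ telescopes to at most $\|u_0-u_L\|^2$. Hence the defects sum to at most

$$\frac1{w^2}\sum_{L=1}^{w-1}(2\delta+L\rho)^2\le(w-1)(\rho+2\delta/w)^2.\qquad\square$$

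*Proof of Lemma 3.3.* Put $\bar r=(u_s-u_{s+w})/w$ and $\kappa=\Delta/(2\eta^2)\ge0$. By the contraction principle, there is a point $a$ with

$$a=\frac{\kappa\,Ta+\bar u+\kappa\bar r}{1+\kappa}.$$

Set $v=Ra-\bar r$. Then $\bar u-a=\kappa v$ and $\bar u-\bar r-Ta=(\kappa+1)v$.

Average the inequalities $\|Tu_t-Ta\|^2\le\|u_t-a\|^2$ over the window. The points $Tu_t$ have mean $\bar u-\bar r$ and variance $V_{s+1}$, so

$$V_{s+1}+(\kappa+1)^2\|v\|^2\le V_s+\kappa^2\|v\|^2 .$$

By (A.2), $(2\kappa+1)\|v\|^2\le\Delta=2\kappa\eta^2$. Thus $\|v\|\le\eta$. It follows that $\|Ra\|\le\|\bar r\|+\eta$ and $\|\bar u-a\|\le\kappa\eta=\Delta/(2\eta)$. $\square$

*Proof of Lemma 3.4.* As long as $Z_t\ne0$, put $e_t=1-U_t/Z_t$. Then $e_0=0$, and the recursion gives

$$\frac{Z_{t+1}}{Z_t}=1+\varepsilon_t,\qquad\varepsilon_t=\theta_te_t-(1+\theta_t)\alpha_t\zeta,\qquad e_{t+1}=\frac{\theta_t(e_t-\alpha_t\zeta)}{1+\varepsilon_t}.$$

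Let $\theta'=(1+\bar\theta)/2$ and $K=2\bar\alpha/(1-\theta')$. Suppose that $|e_t|\le K\sqrt\mu$. Then $|\varepsilon_t|\le(K+4\bar\alpha)\sqrt\mu$. For $\mu_0$ small enough, this implies $|\varepsilon_t|\le\frac12$ and $\bar\theta/|1+\varepsilon_t|\le\theta'$. Hence $Z_{t+1}\ne0$ and

$$|e_{t+1}|\le\theta'(K+2\bar\alpha)\sqrt\mu\le K\sqrt\mu .$$

By induction these bounds hold for all $t$.

It follows that $e_{t+1}=\theta_t(e_t-\alpha_t\zeta)+O(\mu)$, with constants depending only on $\bar\alpha$ and $\bar\theta$. The coefficients are real, so $|\operatorname{Re}e_{t+1}|\le\bar\theta\,|\operatorname{Re}e_t|+O(\mu)$. Therefore $\operatorname{Re}e_t$ and $\operatorname{Re}\varepsilon_t$ are $O(\mu)$ uniformly in $t$. Finally,

$$\log|1+\varepsilon_t|=\operatorname{Re}\varepsilon_t+O(|\varepsilon_t|^2)=O(\mu),$$

and summing over $t$ proves the lemma. $\square$
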